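\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MIC}{\mathrm{MIC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\uncut}{\mathrm{uncut}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Optimal Approximation of the Maximal Information Coefficient\\ via Quantile Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal information coefficient (MIC) measures the dependence in a sample of $n$ pairs by the largest normalized mutual information of a grid with at most $n^{\alpha}$ cells (by default, $\alpha=0.6$). Since its introduction in 2011 it has been computed by heuristics, and its computational complexity has been open. We prove that computing MIC is NP-hard, and we determine how well it can be approximated. We give a deterministic $O(n\log n)$-time algorithm with additive error $O(1/\log\log n)$, and show that no polynomial-time algorithm has error $o(1/\log\log n)$ unless NP has subexponential-time algorithms. The algorithm is an approximation scheme whose running time is doubly exponential in the inverse error, and this dependence is necessary under the same assumption. Under the Small Set Expansion Hypothesis, MIC has no constant-factor approximation. We also show that the standard heuristics can be off by more than $1/3$ on arbitrarily large data sets. Finally, our analysis shows that MIC is a consistent estimator exactly when its cell budget tends to infinity and is $o(n)$. The previous proof required $\alpha<1/2$, which excludes the default.
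\end{abstract}

\section{Introduction}

A common first step in the analysis of a data set with many variables is to rank pairs of variables by how strongly they depend on each other. The maximal information coefficient of \citet{reshef2011} is a widely used statistic for this purpose. Drawing a $k\times\ell$ grid over the scatter plot of two variables turns them into discrete variables. The score of the grid is the mutual information of these discrete variables, divided by $\log\min\{k,\ell\}$. MIC is the largest score of any grid with $k\ell\le B$ cells, where the recommended budget for $n$ points is $B=n^{0.6}$.

The search space is very large. With a million points the budget allows a $63\times63$ grid, and there are more than $10^{570}$ grids of that shape alone. If the partition of one axis is fixed, the other can be optimized by dynamic programming. The standard implementation therefore splits one axis into bins of equal mass and optimizes the other. No efficient algorithm for the statistic itself has been found, and later work replaced it with statistics that maximize over smaller families of grids \citep{reshef2016,lazarsfeld2022}. To our knowledge, neither a hardness result nor an efficient algorithm with vanishing worst-case error was known.

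In this work we settle the complexity of MIC for every budget $B=\lfloor n^\alpha\rfloor$ with rational $0<\alpha<1$. We first give an algorithm that finds a grid with score at least $\MIC-\epsilon$ in time
\[
O(n\log n)+2^{2^{O(1/\epsilon)}}B\log B .
\]
In particular, it achieves error $O(1/\log\log n)$ in time $O(n\log n)$ (Theorem~\ref{thm:scheme}). Our main technical contribution is a matching lower bound (Theorem~\ref{thm:hard}). Computing MIC is NP-hard. Moreover, unless every problem in NP can be solved in time $2^{O(m^\beta)}$ on inputs of length $m$ for every $\beta>0$, the double exponential is necessary, and even quasi-polynomial time does not give error $o(1/\log\log n)$. The difficulty in the reduction is that MIC chooses the shape of the grid as well as its lines. It can give up rows in exchange for more columns and a smaller denominator. We encode Max-Cut in a table for which each such exchange is unprofitable, and then repeat the table periodically along both axes. The same repetition shows that no constant multiplicative factor is achievable under the Small Set Expansion Hypothesis (Theorem~\ref{thm:sse}).

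We also analyze the heuristics used in practice and show that their error does not vanish as $n$ grows (Proposition~\ref{prop:heuristic}). Lastly, the lemma that converts our hard distributions into data sets identifies exactly the budgets for which MIC is statistically consistent (Theorem~\ref{thm:consistent}).

\medskip
{\bf\noindent Organization.} The rest of this section discusses earlier work and defines the problem. Section~\ref{sec:algorithm} presents the approximation scheme, the consistency theorem and the analysis of the heuristics. Section~\ref{sec:hard} presents the lower bounds. All lemmas are proved in the supplement.

\subsection{Related Work}

{\bf Computing MIC:}
\citet{reshef2011} introduce the statistic together with the heuristic ApproxMaxMI described above. \citet{reshef2016} define its population value $\MIC_*$ and an efficiently computable estimator $\MIC_e$, in which the axis with more bins is always equipartitioned. Their guarantees concern the limit of many samples from a fixed distribution, and do not bound the distance from MIC on a given data set. We use two ideas from these papers: restricting the cuts to a fine equipartition, and the continuity of the score in total variation. The statistical merits of MIC have been debated \citep{kinney2014}; our results do not depend on that debate.

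\medskip\noindent
{\bf Consistency of MIC:}
\citet{reshef2016} state that MIC converges to $\MIC_*$ for $B=n^\alpha$ with any $0<\alpha<1$. \citet{lazarsfeld2021} identify an error in that argument and give a corrected proof for $\alpha<1/2$. Like these works, we compare an arbitrary grid to a finer master grid. We bound the total variation error of the whole master grid at once, which allows any $B=o(n)$.

\medskip\noindent
{\bf Quantizing One Variable:}
When a categorical variable is compressed so as to preserve information about a binary label, the optimal cells are intervals in the order of the posterior, and dynamic programming finds them \citep{kurkoski2014}. \citet{bateni2019} prove that this objective is submodular in the set of cuts. They also force a small number of evenly spaced cuts into the solution, so that the problem splits into independent blocks. We use that technique to obtain near-linear running time. Our axes are not sorted by posterior, so we account for the forced cuts by their mass and not by submodularity.

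\medskip\noindent
{\bf Other Hardness Results:}
Clustering with minimum entropy is APX-hard \citep{cicalese2018}, and the information bottleneck is NP-hard \citep{bruno2026}. In both problems the values being grouped are unordered. Choosing grid lines in the plane is NP-hard for other objectives, such as separating labeled points \citep{chlebus1998} and balancing loads \citep{grigni1996}. These results do not cover the mutual information of a grid, its normalization, or a budget tied to the sample size.

\subsection{Notation}

Logarithms are natural unless a base is shown, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. A $k\times\ell$ \emph{grid} is a pair $G=(R,C)$ of nondecreasing maps $R:\REAL\to[k]$ and $C:\REAL\to[\ell]$. Their level sets are the \emph{rows} and \emph{columns}, and the boundaries between level sets are \emph{cuts}. Rows and columns may be empty. For a distribution $P$ on $\REAL^2$ and $(X,Y)\sim P$, let $P|_G$ be the law of $(R(X),C(Y))$, and let $I(P|_G)$ be its mutual information. Given an integer $B\ge4$, the grid is \emph{admissible} if $k,\ell\ge2$ and $k\ell\le B$. Define
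\begin{equation}
\score(P,G)=\frac{I(P|_G)}{\log\min\{k,\ell\}},\qquad
\MIC_B(P)=\sup_{G\text{ admissible}}\score(P,G)\in[0,1].
\end{equation}
We identify a data set $D$ of $n$ points with its empirical distribution. Its maximal information coefficient is $\MIC_{B}(D)$ with $B=B(n)$. The population value is $\MIC_*(P)=\lim_{B\to\infty}\MIC_B(P)$. A data set is \emph{tie-free} if no two points share a coordinate. Throughout, $\alpha\in(0,1)$ is a fixed rational number, and asymptotic notation may hide a dependence on $\alpha$.

\section{Algorithm and Analysis}\label{sec:algorithm}

We begin with two facts about moving the lines of a grid, and derive the approximation scheme from them. We then relate distributions to data sets, which gives the consistency theorem and the tools for all of our lower bounds. We close the section with the heuristics.

\subsection{Quantile Grids}

The first lemma says that the score is continuous, uniformly in the size of the grid.

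\begin{lemma}\label{lem:continuity}
If two distributions on $[k]\times[\ell]$, with $k,\ell\ge2$, are within total variation distance $\delta$, then their mutual informations differ by at most $5\sqrt\delta\,\log\min\{k,\ell\}$.
\end{lemma}

For a real random variable $X$ and an integer $m\ge1$, let $x_i=\inf\{x:\Pr[X\le x]\ge i/m\}$ for $1\le i<m$. The \emph{quantile partition} $E_m^X$ consists of the singletons $\{x_i\}$ and the open intervals that remain. We call its cells \emph{clumps}. There are fewer than $2m$ clumps, and each is a single point or has probability at most $1/m$. We also write $E_m^X$ for the clump that contains $X$.

\begin{lemma}\label{lem:quantile}
Let $R:\REAL\to[k]$ be nondecreasing. Then $H(R(X)\mid E_m^X)\le k/m$, and the clumps on which $R$ is not constant have total probability at most $k/m$. Consequently, some nondecreasing $R':\REAL\to[k]$ is constant on every clump and satisfies $\Pr[R'(X)\ne R(X)]\le k/m$.
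\end{lemma}

\subsection{Approximation Scheme}

Fix $\epsilon\in(0,1)$ and $4\le B\le n$, and set
\[
K=\lceil e^{7/\epsilon}\rceil,\qquad q=\lceil 200/\epsilon^2\rceil,\qquad b=4q^2K .
\]
Let $(R,C)$ be an optimal grid for $D$, of shape $k\times\ell$. Algorithm~\ref{alg:mic} is run a second time with the axes exchanged, so we may assume $k\le\ell$. After adding empty columns we may also assume $\ell=\lfloor B/k\rfloor$. We distinguish two cases.

\medskip\noindent
{\bf Large Grids:}
Suppose $k\ge K$. Let $m$ be the power of two with $k/4<m\le k/2$, and let $m'=\lfloor B/(4m)\rfloor$. Then $m'\ge\lfloor\ell/2\rfloor\ge\ell/3$. The partitions $E_m^X$ and $E_{m'}^Y$ form an admissible $2m\times2m'$ grid whose denominator is at most $\log k$. By the chain rule and Lemma~\ref{lem:quantile},
\[
I(R(X);C(Y))\le I(E_m^X;E_{m'}^Y)+H(R(X)\mid E_m^X)+H(C(Y)\mid E_{m'}^Y)\le I(E_m^X;E_{m'}^Y)+7 .
\]
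So this grid has score at least $\MIC_B(D)-7/\log k\ge\MIC_B(D)-\epsilon$.

\medskip\noindent
{\bf Narrow Grids:}
Suppose $k<K$. Apply Lemma~\ref{lem:quantile} to $R$ with the partition $E^X_{qK}$ and to $C$ with the partition $E^Y_{qB}$. This gives a grid $(R',C')$ that cuts only between clumps and that changes the cell of at most a $2/q$ fraction of the points. By Lemma~\ref{lem:continuity}, the score drops by at most $5\sqrt{2/q}\le\epsilon/2$. There are at most $2^{2qK}$ possible sets of cuts for $R'$, and we try all of them. If $\ell<q(b+1)$, then $B=2^{O(1/\epsilon)}$ and we can also try all sets of cuts for $C'$. Assume from now on that $\ell\ge q(b+1)$.

Following \citet{bateni2019}, we force a cut after every $b$-th clump of the $Y$-axis. Since $\ell\ge B/(2K)$, this creates at most $2qB/b+1\le\ell/q+1$ blocks. For fixed rows, mutual information is a sum over the columns:
\begin{equation}\label{eq:additive}
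I(P|_G)=\sum_{c}\Pr[C(Y)=c]\;\mathrm{KL}\big(P_{R(X)\mid C(Y)=c}\,\big\|\,P_{R(X)}\big).
\end{equation}
Hence the blocks contribute separately. For $0\le r<b$, let $v_j(r)$ be the largest contribution of block $j$ with at most $r$ internal cuts, which we find by enumeration. Adding the forced cuts to $C'$ does not decrease mutual information. Therefore $I(R'(X);C'(Y))\le\sum_jv_j(r_j)$ for some allocation with $\sum_jr_j\le\ell$.

Let $\hat v_j$ be the upper concave envelope of $v_j$, which is nondecreasing and piecewise linear. Sort the maximal segments of all envelopes by decreasing slope. Take whole segments in this order until their total length reaches $\ell$ or none is left. By concavity, the resulting allocation gives $\sum_j\hat v_j$ at least as large a value as any allocation of total at most $\ell$. It ends at a vertex of each envelope, where $\hat v_j=v_j$. We thus obtain columns that are at least as informative as $C'$, and their number satisfies
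\[
\ell'\le(\ell+b)+(\ell/q+1)\le(1+2/q)\,\ell .
\]

If $\ell'>\ell$, mark the $\ell'-\ell$ lightest columns and merge each run of marked columns into an adjacent unmarked one. The marked columns have mass at most $(\ell'-\ell)/\ell'\le2/q$. By Lemma~\ref{lem:continuity} on $[k]\times[\ell']$, the score drops by at most another $\epsilon/2$. The grid is now admissible, and its score is at least $\MIC_B(D)-\epsilon$.

\begin{algorithm}[t]
\textbf{Input:} A data set $D$, a budget $B$ and an accuracy $\epsilon$.
\begin{algorithmic}[1]
\FOR{each power of two $m$ with $1\le m\le B/4$}
\STATE Record the grid formed by $E_m^X$ and $E^Y_{\lfloor B/(4m)\rfloor}$.
\ENDFOR
\STATE Count the points in each cell of $E^X_{qK}\times E^Y_{qB}$.
\FOR{each $2\le k<K$ with $k^2\le B$, and each grouping of the $X$-clumps into at most $k$ intervals}
\STATE $\ell\leftarrow\lfloor B/k\rfloor$
\IF{$\ell<q(b+1)$}
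\STATE Record the grid for every grouping of the $Y$-clumps into at most $\ell$ intervals.
\ELSE
\STATE Force a cut after every $b$-th $Y$-clump, and allocate further cuts by the envelopes $\hat v_j$.
\STATE Merge the lightest columns so that at most $\ell$ remain, and record the grid.
\ENDIF
\ENDFOR
\STATE Repeat with the axes exchanged, and return the recorded grid of largest score.
\end{algorithmic}
\caption{Additive approximation of $\MIC_B(D)$}\label{alg:mic}
\end{algorithm}

\medskip\noindent
{\bf Running Time:}
We count arithmetic operations and evaluations of the logarithm at unit cost. After sorting both coordinates, each of the $O(\log n)$ grids in the first loop is evaluated in $O(n)$ time. The table of counts takes $O(n+q^2KB)$ time, and the second loop uses only this table. That loop has at most $K2^{2qK}$ iterations, each taking $2^{\mathrm{poly}(q,K)}B\log B$ time. For $\epsilon$ equal to a large constant times $1/\log\log n$, the factor multiplying $B\log B$ is $n^{o(1)}$. We have proved the following.

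\begin{theorem}[Approximation scheme]\label{thm:scheme}
For every $\epsilon\in(0,1)$ and $4\le B\le n$, Algorithm~\ref{alg:mic} returns an admissible grid with score at least $\MIC_B(D)-\epsilon$ in time $O(n\log n)+2^{2^{O(1/\epsilon)}}B\log B$. For $B=\lfloor n^\alpha\rfloor$, it achieves additive error $O(1/\log\log n)$ in time $O(n\log n)$.
\end{theorem}

\subsection{From Distributions to Data Sets}

A logarithmic number of quantile grids controls all admissible grids at once. Fix a distribution $P$ and an integer $r\ge1$. For each power of two $m$ with $2\le m\le B$, form the \emph{master grid} $E^X_{rm}\times E^Y_{r\lceil2B/m\rceil}$ from the quantiles of $P$. There are at most $\log_2B$ master grids, and each has at most $12r^2B$ cells.

\begin{lemma}\label{lem:master}
If $\TV(P|_M,Q|_M)\le1/r$ for every master grid $M$, then every admissible grid $G$ satisfies $\TV(P|_G,Q|_G)\le3/r$ and $|\score(P,G)-\score(Q,G)|\le9/\sqrt r$.
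\end{lemma}

All of our examples are built in the same way. A \emph{table} $T$ is a nonnegative rational matrix without zero rows or columns, viewed after normalization as a joint distribution. For partitions $\cR$ and $\cC$ of its rows and columns into intervals, let $I_T(\cR,\cC)$ be the mutual information of the coarsened table.

Divide $[0,1)$ into consecutive intervals whose lengths are the row probabilities of $T$, and do the same for the columns. Draw an entry from $T$. Then draw $X_0$ and $Y_0$ independently and uniformly from the intervals of its row and its column. For integers $g,t\ge1$, the \emph{tiling} $P_{T,g,t}$ is the law of
\[
(X,Y)=\Big(\frac{i-1+X_0}{g},\ \frac{j-1+Y_0}{t}\Big),
\]
where $i\in[g]$ and $j\in[t]$ are uniform and independent of everything else. It has uniform marginals, with $g$ periods on the $X$-axis and $t$ periods on the $Y$-axis.

\begin{lemma}\label{lem:tiling}
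Let $P=P_{T,g,t}$.
\begin{enumerate}
\item[(a)] For all interval partitions $\cR,\cC$ of $T$, some $g|\cR|\times t|\cC|$ grid $G$ has $I(P|_G)=I_T(\cR,\cC)$.
\item[(b)] For every $k\times\ell$ grid $G$ there are independent random interval partitions $\cR,\cC$ of $T$ with
\[
\E|\cR|\le1+\frac{k-1}{g},\qquad \E|\cC|\le1+\frac{\ell-1}{t},\qquad I(P|_G)\le\E\, I_T(\cR,\cC).
\]
\item[(c)] Every $k\times\ell$ grid $G$ has $I(P|_G)\le\log\big(1+\min\{(k-1)/g,\ (\ell-1)/t\}\big)$.
\end{enumerate}
\end{lemma}

A tiling can be replaced by a data set of exactly the size that the budget calls for.

\begin{lemma}\label{lem:dataset}
Given $T,g,t$ and $B$, let $n=\lceil B^{1/\alpha}\rceil$, so that $\lfloor n^\alpha\rfloor=B$. In deterministic time polynomial in $n,g,t$ and the size of $T$, one can construct a tie-free data set $D$ of $n$ points such that every admissible grid $G$ satisfies
\[
\TV(P_{T,g,t}|_G,D|_G)\le n^{-\Omega(1)}\quad\text{and}\quad|\score(P_{T,g,t},G)-\score(D,G)|\le n^{-\Omega(1)} .
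\]
The implied constants depend only on $\alpha$.
\end{lemma}

For random samples, Lemma~\ref{lem:master} gives the exact range of budgets for which MIC is consistent.

\begin{theorem}[Consistency]\label{thm:consistent}
Let $D_n$ consist of $n$ independent samples from $P$. If $B(n)\to\infty$ and $B(n)=o(n)$, then $\MIC_{B(n)}(D_n)\to\MIC_*(P)$ almost surely for every $P$. If either condition fails, there is a $P$ for which convergence fails even in probability.
\end{theorem}

\begin{proof}
Let $n\ge12B$ and $r=\lfloor(n/(12B))^{1/4}\rfloor$. For a master grid $M$, the Cauchy--Schwarz inequality gives
\[
\E\,\TV(P|_M,D_n|_M)\le\tfrac12\sqrt{12r^2B/n}\le 1/(2r).
\]
Changing one sample changes this distance by at most $1/n$. By McDiarmid's inequality, it exceeds $1/r$ with probability at most $e^{-n/(2r^2)}\le e^{-\sqrt n}$. By Lemma~\ref{lem:master}, with probability at least $1-e^{-\sqrt n}\log_2n$,
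\[
|\MIC_B(D_n)-\MIC_B(P)|\le9/\sqrt r=O\big((B/n)^{1/8}\big).
\]
The first claim follows from the Borel--Cantelli lemma and the definition of $\MIC_*$.

Suppose that $B(n)=\Omega(n)$ along a subsequence. Let $P$ be uniform on the unit square, so that $\MIC_*(P)=0$. Split the $X$-axis at the sample median, and give each of the lowest $\min\{n,\lfloor B/2\rfloor-1\}$ points on the $Y$-axis its own column. Each of these columns contributes at least $\log(3/2)/n$ to \eqref{eq:additive}, so the score is $\Omega(1)$ along the subsequence.

Suppose instead that $B(n)$ takes one value $B$ infinitely often. Let $P=P_{T,1,t}$, where $T$ is the $2\times2$ identity matrix and $t=4B$. By Lemma~\ref{lem:tiling}, $\MIC_*(P)=1$ and $\MIC_B(P)<1/2$. Along this subsequence the statistic converges to $\MIC_B(P)$.
\end{proof}

\subsection{Heuristic Algorithms}

On tie-free data, both ApproxMaxMI and $\MIC_e$ report the score of an admissible grid in which at least one axis is \emph{equipartitioned}, meaning that the counts in its bins are equal up to rounding. The analysis of large grids above shows that equal-mass bins lose little when both sides of the optimal grid are large. For narrow grids they can lose a constant.

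\begin{proposition}\label{prop:heuristic}
For $B=\lfloor n^\alpha\rfloor$ there are arbitrarily large tie-free data sets with $\MIC_B(D)>0.918$ on which every admissible grid with an equipartitioned axis has score less than $0.58$.
\end{proposition}

\begin{proof}
Let $T=\mathrm{diag}(1/3,2/3)$, $P=P_{T,1,t}$ and $B=4t$, and let $D$ be given by Lemma~\ref{lem:dataset}. As $t\to\infty$, it suffices to compute scores under $P$. By Lemma~\ref{lem:tiling}(a), some $2\times2t$ grid has score $h(1/3)/\log2>0.918$.

Let $Z\in\{1,2\}$ be the diagonal entry drawn from $T$. Given $Z$, the variables $X$ and $Y$ are independent. Hence
\[
I(P|_G)\le\min\{I(Z;R(X)),\,I(Z;C(Y))\}\le h(1/3).
\]
If $k,\ell\ge3$, the score is at most $h(1/3)/\log3<0.58$. If $\ell=2$, it is $O(1/t)$ by Lemma~\ref{lem:tiling}(c).

If $k=2$, then $\ell\le2t$, so each axis has at most twice as many bins as periods. On the equipartitioned axis, Lemma~\ref{lem:dataset} shows that the vector of bin lengths is within $o(1)$ of uniform in total variation. So all but $o(1)$ of the mass lies in bins that span at least $1/2-o(1)$ periods. In such a bin the conditional probability of $Z=1$ is at most $2/3+o(1)$. Since $h(z)\ge\frac{3z}{2}h(2/3)$ on $[0,2/3]$ and $\Pr[Z=1]=1/3$, the entropy of $Z$ given the bin is at least $h(1/3)/2-o(1)$. The score is therefore at most $0.46+o(1)$.
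\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We first encode Max-Cut in the mutual information of a table. We then show that the MIC of a suitable tiling recovers this value, which proves that Theorem~\ref{thm:scheme} is optimal. Finally, we consider multiplicative error.

\subsection{From Graph Cuts to Grid Cuts}

For a graph $\Gamma$, let $\uncut(\Gamma)$ be the minimum, over all assignments of signs to the vertices, of the number of edges whose endpoints have the same sign. We use the hardness of Max-Cut on $3$-regular graphs \citep{berman1999,alimonti2000} in the following form. There are a constant $\gamma>0$ and a polynomial-time map from 3SAT formulas to pairs $(\Gamma,z)$, with $\Gamma$ a $3$-regular graph on $N$ vertices, such that
\begin{equation}\label{eq:maxcut}
\uncut(\Gamma)\le z\ \text{ if the formula is satisfiable},\qquad
\uncut(\Gamma)\ge z+\gamma N\ \text{ otherwise}.
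\end{equation}
We may assume $N\ge10$.

Let $\eta=10^{-4}$. The table $T=T(\Gamma)$ has three consecutive rows $u^+,u^0,u^-$ for each vertex $u$. For each edge $\{u,v\}$ in turn, it has a \emph{gadget} with sign $s=+$ followed by a gadget with sign $s=-$. A gadget consists of four consecutive columns, each with a single nonzero entry:
\begin{center}
\begin{tabular}{l|cccc}
column & 1 & 2 & 3 & 4\\\hline
row of the entry & $u^s$ & $v^0$ & $u^0$ & $v^s$\\
weight of the entry & $1$ & $\eta$ & $\eta$ & $1$
\end{tabular}
\end{center}
The rows $u^\pm$ have weight $3$, and the outer columns of a gadget have weight $1$. We call these rows and columns \emph{heavy}, and the others \emph{light}. A light row has weight $6\eta$. There are $2N$ heavy rows and $6N$ heavy columns, and the total weight is $W=6N(1+\eta)$. Because the signs of the gadgets alternate, consecutive heavy columns have their entries in different rows.

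A \emph{gap} is the set of cut positions between two consecutive heavy rows, or between two consecutive heavy columns. A pair $(\cR,\cC)$ is \emph{canonical} if it has exactly one cut in each gap. Such a pair has $2N$ row cells and $6N$ column cells. It assigns to each vertex $u$ the sign $s$ for which $u^0$ and $u^s$ share a cell. The cut inside a gadget can join column 3 to column 1, or column 2 to column 4, but not both. In this way the gadget tests whether at least one of $u$ and $v$ has sign $s$. Let $I_0$ be the maximum of $I_T$ over canonical pairs.

\begin{lemma}\label{lem:canonical}
There are an absolute constant $\kappa>0$ and an explicit number $J_N$, depending only on $N$, such that
\[
I_0=J_N-\kappa\,\frac{\uncut(\Gamma)}{N}.
\]
Moreover, $\log(2N)-0.01\le I_0\le\log(2N)$.
\end{lemma}

The next lemma handles all other pairs. An empty gap loses much more information than a second cut in a gap can gain. As a result, a canonical pair remains optimal over a wide range of prices for a row.

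\begin{lemma}\label{lem:price}
Let $\zeta=0.01$. For all interval partitions $\cR,\cC$ of $T$ and every $\lambda\in[\zeta,7/2]$,
\[
I_T(\cR,\cC)\le I_0+\frac{\lambda\,(|\cR|-2N)+\zeta\,(|\cC|-6N)}{W}.
\]
\end{lemma}

\subsection{Additive Approximation}

The table alone is not a hard instance. Its canonical score is close to $1$, so when the number of rows is halved, the smaller denominator makes up for the lost information. We repeat the rows $2N$ times, which brings the score down to about $1/2$ and removes this option. We also repeat the columns $t$ times, which lets us make the data set as large as we wish without changing the denominator.

\begin{theorem}[Value of the tiling]\label{thm:value}
Let $g=2N$, $t\ge N^4$, $k_*=4N^2$ and $B=k_*\cdot6Nt$. Let $P=P_{T(\Gamma),g,t}$ and $\sigma=I_0/\log k_*$. Then
\[
\sigma\le\MIC_B(P)\le\sigma+2/N .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tiling}(a), an optimal canonical pair gives a $k_*\times6Nt$ grid with score $\sigma$. This is the lower bound.

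For the upper bound, note that $0.49\le\sigma\le1/2$ by Lemma~\ref{lem:canonical}. Fix an admissible $k\times\ell$ grid with mutual information $I$, and let $x=k/k_*$. If $\ell\le4k_*$, then Lemma~\ref{lem:tiling}(c) gives $I\le16/N^2$, and the score is less than $\sigma$. So assume $\ell>4k_*$. The budget gives $\ell/t\le6N/x$, and we have $k/g=2Nx$. Averaging Lemma~\ref{lem:price} over the partitions of Lemma~\ref{lem:tiling}(b) shows that, for every $\lambda\in[\zeta,7/2]$,
\begin{equation}\label{eq:price}
I\le I_0+\frac{\lambda(x-1)/3+\zeta(1/x-1)}{1+\eta}+\frac1N .
\end{equation}
We consider four ranges of $x$. In the last three, $k<\ell$ and the denominator is $\log k$.

\smallskip\noindent
{\bf Case 1: $x\ge4$.} The denominator is at least $\log(4k_*)$. Since $T$ has $3N$ rows, Lemma~\ref{lem:tiling}(b) gives
\[
I\le\log(3N)\le I_0+0.42\le I_0+\sigma\log4=\sigma\log(4k_*).
\]

\noindent
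{\bf Case 2: $1\le x<4$.} Take $\lambda=\zeta$ in \eqref{eq:price}. Since $(x-1)/3\le\log x$ in this range,
\[
I\le I_0+\zeta\log x+1/N\le\sigma\log k+1/N .
\]

\noindent
{\bf Case 3: $1/2\le x<1$.} Take $\lambda=7/2$ in \eqref{eq:price}. In this range $-\log x\le1/x-1\le2(1-x)$, so
\[
I\le I_0-\frac{7/6-2\zeta}{1+\eta}(1-x)+\frac1N\le I_0-(1-x)+\frac1N\le I_0+\sigma\log x+\frac1N=\sigma\log k+\frac1N .
\]
The third inequality uses $\sigma\le1/2$.

\smallskip\noindent
{\bf Case 4: $x<1/2$.} The function $\phi(y)=\log(1+(e^y-1)/g)$ is convex and vanishes at $0$, so $\phi(y)/y$ is nondecreasing. By Lemma~\ref{lem:tiling}(c),
\[
\frac{I}{\log k}\le\frac{\phi(\log k)}{\log k}\le\frac{\log(1+N)}{\log(k_*/2)}\le\sigma .
\]
The last inequality holds because $\sigma\log(k_*/2)=I_0-\sigma\log2\ge\log(2N)-0.36\ge\log(1+N)$.

\smallskip
In every case the score is at most $\sigma+1/(N\log2)\le\sigma+2/N$.
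\end{proof}

Let $\mathrm{SUBEXP}=\bigcap_{\beta>0}\mathrm{DTIME}(2^{m^\beta})$, where $m$ is the input length.

\begin{theorem}[Additive hardness]\label{thm:hard}
Let $B=\lfloor n^\alpha\rfloor$. The following hold even for tie-free data sets.
\begin{enumerate}
\item[(a)] For some $c>0$, it is NP-hard to estimate $\MIC_B(D)$ within additive error $c/\log n$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no algorithm achieves every additive error $\epsilon$ in time $2^{2^{o(1/\epsilon)}}n^{O(1)}$.
\item[(c)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no algorithm achieves additive error $o(1/\log\log n)$ in time $2^{(\log n)^{O(1)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula, form $(\Gamma,z)$ as in \eqref{eq:maxcut}. We may assume that $N$ is large. Choose $t\ge N^4$ and apply Lemma~\ref{lem:dataset} to the tiling of Theorem~\ref{thm:value}. In time $t^{O(1)}$ this gives a tie-free data set $D$ with $n=t^{\Theta(1)}$ points and the required budget. By Lemma~\ref{lem:canonical},
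\[
\MIC_B(D)=\frac{J_N-\kappa\,\uncut(\Gamma)/N}{\log(4N^2)}\pm N^{-\Omega(1)} .
\]
So an estimate with error at most $\epsilon_N=\kappa\gamma/(3\log(4N^2))$ decides the formula.

Take $t=N^4$. Then $n$ is polynomial in the length of the formula and $\epsilon_N=\Theta(1/\log n)$, which proves (a). On the same instance, an algorithm as in (b) with $\epsilon=\epsilon_N$ runs in time $2^{N^{o(1)}}$, which proves (b).

For (c), fix a rational $\beta>0$ and take $t=\max\{N^4,2^{\lceil N^\beta\rceil}\}$. Then $\log\log n=(\beta+o(1))\log N$, so an error of $o(1/\log\log n)$ is below $\epsilon_N$ for large $N$. The total running time is $2^{N^{O(\beta)}}$, where the constant in $O(\beta)$ does not depend on $\beta$. Since $\beta$ is arbitrary and $N$ is polynomial in the length of the formula, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{proof}

The data sets in this proof have MIC close to $1/2$, so the hardness is not confined to weak dependence.

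\subsection{Multiplicative Approximation}

When MIC is bounded away from zero, Theorem~\ref{thm:scheme} also gives a $(1-\epsilon)$-approximation. We now show that no constant factor is possible in general. Let $A$ be the normalized adjacency matrix of a regular graph on $N$ vertices, and write $A(S,S')=\sum_{u\in S,v\in S'}A_{uv}$. The Small Set Expansion Hypothesis \citep{raghavendra2010} states that for every $\theta>0$ there is a $\delta>0$ such that, with $s=\delta N$, the following cases are NP-hard to distinguish.
\begin{itemize}
\item[] {\sc Yes}: some set $S$ of size $s$ has $A(S,S)\ge(1-\theta)s$.
\item[] {\sc No}: every set $S$ of size $s$ has $A(S,S)\le\theta s$.
\end{itemize}

Choose rationals $a_{uv}\ge0$ with $A_{uv}/2\le a_{uv}^2\le A_{uv}$. The table $T=T(A)$ has two consecutive rows $(u,\pm1)$ and two consecutive columns $(u,\pm1)$ for each vertex $u$. Its entry in row $(u,y)$ and column $(v,y')$ is $(1+yy'a_{uv})/(4N^2)$. A partition \emph{splits} $u$ if it separates $(u,1)$ from $(u,-1)$.

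\begin{lemma}\label{lem:chi}
If $\cR$ and $\cC$ split exactly the vertices in $S$ and $S'$ respectively, then $I_T(\cR,\cC)\le A(S,S')/N^2$. Conversely, for every $S$ there are $\cR,\cC$ with at most $3|S|+1$ cells each and $I_T(\cR,\cC)\ge A(S,S)/(8N^2)$.
\end{lemma}

\begin{theorem}[Multiplicative hardness]\label{thm:sse}
Let $B=\lfloor n^\alpha\rfloor$. Under the Small Set Expansion Hypothesis, it is NP-hard to approximate $\MIC_B(D)$ within any constant factor, even for tie-free data sets.
\end{theorem}

\begin{proof}
Fix $\theta\le1/2$ and assume that $N$, and hence $s$, is large. Let $g=N^d$ for a constant $d$ chosen below. Set $P=P_{T(A),g,g}$, $B=(4sg)^2$ and $\Lambda=s/(N^2\log(4sg))$. In the {\sc Yes} case, Lemmas~\ref{lem:chi} and~\ref{lem:tiling}(a) give $\MIC_B(P)\ge\Lambda/16$.

Consider the {\sc No} case. For all vertex sets $S$ and $S'$,
\begin{equation}\label{eq:no}
A(S,S')\le|S|\qquad\text{and}\qquad A(S,S')\le\theta s\,(1+3|S|/s)(1+3|S'|/s).
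\end{equation}
The first bound holds because the rows of $A$ sum to one. For the second, divide $S$ and $S'$ into pieces of size at most $\lfloor s/2\rfloor$, and note that any two pieces lie in a common set of size $s$.

Fix an admissible $k\times\ell$ grid. By symmetry assume $k\le\ell$, so $k\le4sg$. The partitions of Lemma~\ref{lem:tiling}(b) split independent random sets $S,S'$ with $\E|S|\le k/g$ and $\E|S'|\le\ell/g$. By Lemma~\ref{lem:chi}, the grid has mutual information at most $\E A(S,S')/N^2$.

If $k\le\sqrt\theta\,sg$, the first bound in \eqref{eq:no} shows that the score is at most $k/(gN^2\log k)\le2\sqrt\theta\,\Lambda$. Otherwise $\ell\le16sg/\sqrt\theta$ and $\log k\ge\frac12\log(4sg)$. By independence and the second bound in \eqref{eq:no}, the score is then at most $2\theta\cdot13\,(1+48/\sqrt\theta)\Lambda$. Hence $\MIC_B(P)=O(\sqrt\theta)\Lambda$.

Finally, apply Lemma~\ref{lem:dataset}, with $d$ large enough that its error is at most $N^{-3}=o(\Lambda)$. The two cases differ by a factor $\Omega(1/\sqrt\theta)$, and $\theta$ is arbitrary.
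\end{proof}

\section{Conclusion}

We have shown that the maximal information coefficient is NP-hard to compute. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the best additive error achievable in polynomial time is $\Theta(1/\log\log n)$, and $O(n\log n)$ time already achieves it. These are worst-case results. The constants in our scheme are too large for practical use, and the lower bounds do not prevent efficient estimation of $\MIC_*$ for a fixed distribution. One remaining question is whether Theorem~\ref{thm:sse} follows from $\mathrm{P}\ne\mathrm{NP}$ alone.

\begin{thebibliography}{99}

\bibitem[Alicki and Fannes(2004)]{alicki2004}
R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{Journal of Physics A}, 37, 2004.

\bibitem[Alimonti and Kann(2000)]{alimonti2000}
P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.

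\bibitem[Bateni et~al.(2019)]{bateni2019}
M.~Bateni, L.~Chen, H.~Esfandiari, T.~Fu, V.~Mirrokni, and A.~Rostamizadeh. Categorical feature compression via submodular optimization. In \emph{ICML}, 2019.

\bibitem[Berman and Karpinski(1999)]{berman1999}
P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.

\bibitem[Bruno and Vaccaro(2026)]{bruno2026}
R.~Bruno and U.~Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

\bibitem[Chlebus and Nguyen(1998)]{chlebus1998}
B.~Chlebus and S.~H. Nguyen. On finding optimal discretizations for two attributes. In \emph{Rough Sets and Current Trends in Computing}, 1998.

\bibitem[Cicalese and Laber(2018)]{cicalese2018}
F.~Cicalese and E.~Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

\bibitem[Grigni and Manne(1996)]{grigni1996}
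M.~Grigni and F.~Manne. On the complexity of the generalized block distribution. In \emph{IRREGULAR}, 1996.

\bibitem[Kinney and Atwal(2014)]{kinney2014}
J.~Kinney and G.~Atwal. Equitability, mutual information, and the maximal information coefficient. \emph{Proceedings of the National Academy of Sciences}, 111, 2014.

\bibitem[Kurkoski and Yagi(2014)]{kurkoski2014}
B.~Kurkoski and H.~Yagi. Quantization of binary-input discrete memoryless channels. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem[Lazarsfeld and Johnson(2021)]{lazarsfeld2021}
J.~Lazarsfeld and A.~Johnson. Consistency of the maximal information coefficient estimator. arXiv:2107.03836, 2021.

\bibitem[Lazarsfeld et~al.(2022)]{lazarsfeld2022}
J.~Lazarsfeld, A.~Johnson, and E.~Adeniran. Differentially private maximal information coefficients. In \emph{ICML}, 2022.

\bibitem[Raghavendra and Steurer(2010)]{raghavendra2010}
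P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.

\bibitem[Reshef et~al.(2011)]{reshef2011}
D.~Reshef, Y.~Reshef, H.~Finucane, S.~Grossman, G.~McVean, P.~Turnbaugh, E.~Lander, M.~Mitzenmacher, and P.~Sabeti. Detecting novel associations in large data sets. \emph{Science}, 334, 2011.

\bibitem[Reshef et~al.(2016)]{reshef2016}
Y.~Reshef, D.~Reshef, H.~Finucane, P.~Sabeti, and M.~Mitzenmacher. Measuring dependence powerfully and equitably. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Welling(2009)]{welling2009}
M.~Welling. Herding dynamical weights to learn. In \emph{ICML}, 2009.

\end{thebibliography}

\clearpage
\appendix
\section{Supplement}

\subsection{Proofs of the lemmas in Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
We use a mixture argument in the style of \citet{alicki2004}. We may assume that the distance is exactly $\delta$. Write the two distributions as $(1-\delta)Q_0+\delta Q_1$ and $(1-\delta)Q_0+\delta Q_2$. Draw $(U,V)$ from the $i$-th mixture, and let $Z$ indicate the component used. Then
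\[
|I(U;V)-I(U;V\mid Z)|=|I(U;Z)-I(U;Z\mid V)|\le h(\delta),
\]
and $I(U;V\mid Z)=(1-\delta)I(Q_0)+\delta I(Q_i)$. So the two mutual informations differ by at most $2h(\delta)+\delta\log\min\{k,\ell\}$. The claim follows from the standard bound $h(\delta)\le2\sqrt\delta\,\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Suppose $R$ takes $1+c_j$ values on clump $j$. Then $\sum_jc_j\le k-1$. A clump with $c_j>0$ is not a single point, so it has probability at most $1/m$. This gives the bound on the total probability, and also
\[
H(R(X)\mid E_m^X)\le\frac1m\sum_j\log(1+c_j)\le\frac km .
\]
To define $R'$, choose one point in each clump and give the whole clump the value of $R$ at that point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Let $G$ have shape $k\times\ell$, and let $m$ be the power of two with $k\le m<2k$. Then $2\le m\le B$ and $\ell\le2B/m$. Let $M$ be the master grid for this $m$. Couple a point from $P$ with a point from $Q$ so that they lie in the same cell of $M$ except with probability $1/r$. By Lemma~\ref{lem:quantile} on each axis, the first point lies in a cell of $M$ on which $G$ is not constant with probability at most $2/r$. Outside these two events, both points lie in the same cell of $G$. This bounds the distance by $3/r$, and Lemma~\ref{lem:continuity} bounds the difference of the scores by $5\sqrt{3/r}\le9/\sqrt r$.
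\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
For (a), cut between the periods and use $\cR$ and $\cC$ inside every period. The indices $i$ and $j$ are independent of each other and of the entry drawn from $T$, so they add no mutual information.

For (b), let $U,V\in[0,1)$ be the relative positions of $X_0$ and $Y_0$ inside their intervals. Put $\xi=(i,U)$ and $\xi'=(j,V)$. The variables $\xi$ and $\xi'$ and the entry of $T$ are mutually independent. Abbreviate $R(X)$ and $C(Y)$ by $R$ and $C$. Then
\[
I(R;C)\le I(R,\xi;C,\xi')=I(\xi;C,\xi')+I(R;\xi'\mid\xi)+I(R;C\mid\xi,\xi')=I(R;C\mid\xi,\xi').
\]
Given $\xi$, the value $R$ is a nondecreasing function of the row of $T$, so it defines an interval partition $\cR$. Similarly, $\xi'$ defines $\cC$. The right-hand side equals $\E I_T(\cR,\cC)$. The size of $\cR$ is at most one plus the number of cuts inside period $i$, and each of the $k-1$ cuts lies inside at most one period. This gives the bound on $\E|\cR|$, and the same argument applies to $\cC$.

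Part (c) follows from (b), the bound $I_T(\cR,\cC)\le\log\min\{|\cR|,|\cC|\}$, and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dataset}]
We have $B\le n^\alpha<(B^{1/\alpha}+1)^\alpha\le B+1$, so $\lfloor n^\alpha\rfloor=B$. We may assume that $B$ is large. Let $P=P_{T,g,t}$ and $r=\lfloor(n/(6B\log_2B))^{1/4}\rfloor=n^{\Omega(1)}$. The marginals of $P$ are uniform, so the lines of the master grids are explicit rationals. Together these lines divide the unit square into polynomially many open rectangles, which carry all the mass of $P$.

For a point $p$, let $w(p)$ be the vector, indexed by the cells of all master grids, that indicates the cells containing $p$. It is constant on each open rectangle. Its mean $\bar w$ under $P$ can be computed exactly in polynomial time, and $\|w(p)-\bar w\|_2^2\le2\log_2B$.

We choose the points greedily, as in herding \citep{welling2009}. Having chosen $p_1,\dots,p_j$, let $\Delta_j=\sum_{i\le j}(w(p_i)-\bar w)$. The inner product $\langle\Delta_j,w(p)-\bar w\rangle$ has mean zero under $P$, so it is nonpositive on some open rectangle. Choose $p_{j+1}$ in that rectangle, with coordinates that have not been used before. Then $\|\Delta_{j+1}\|_2^2\le\|\Delta_j\|_2^2+2\log_2B$. By the Cauchy--Schwarz inequality, every master grid $M$ satisfies
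\[
\TV(P|_M,D|_M)\le\frac{\sqrt{12r^2B}\,\|\Delta_n\|_2}{2n}\le\sqrt{\frac{6r^2B\log_2B}{n}}\le\frac1r .
\]
Lemma~\ref{lem:master} now gives both claims.
\end{proof}

\subsection{Proofs of the lemmas in Section~\ref{sec:hard}}

{\bf The Gain of One Cut:}
For $a,b\ge0$ let
\[
\psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .
\]
This function is symmetric, nonnegative and homogeneous of degree one, and $\psi(0,b)=0$. It is increasing in each argument, with $\partial\psi/\partial b=\log(1+a/b)$. For $\eta=10^{-4}$ we have $\psi(6\eta,4)<0.006<\zeta$.

Suppose a new cut divides a cell of one axis into parts of weight $a$ and $b$. Let $a_c$ and $b_c$ be the weights of these parts in cell $c$ of the other axis. Writing mutual information as an entropy minus a conditional entropy shows that the cut increases $W\cdot I_T$ by exactly
\begin{equation}\label{eq:gain}
\psi(a,b)-\sum_c\psi(a_c,b_c).
\end{equation}

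\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
A canonical pair has $N$ row cells of weight $3$ and $N$ row cells of weight $3+6\eta$. So the entropy $H_N$ of the row cell depends only on $N$. There is a cut between any two consecutive gadgets. Hence $W$ times the entropy of the row cell given the column cell is a sum of costs, one for each gadget.

Fix the signs of the vertices, and consider the gadget of $\{u,v\}$ with sign $s$. Rows of different vertices lie in different cells. The three positions of the cut have the following costs.
\begin{itemize}
\item After column 2, the cost is $2\psi(1,\eta)$.
\item After column 3, the cost is $\psi(1+\eta,\eta)$ if $u$ has sign $s$, and $\psi(1+\eta,\eta)+\psi(1,\eta)$ otherwise.
\item After column 1, the cost is as in the previous item, with $v$ in place of $u$.
\end{itemize}
Put $c_1=\psi(1+\eta,\eta)$ and $c_2=2\psi(1,\eta)=\psi(2,2\eta)$. By monotonicity, $c_1<c_2<c_1+\psi(1,\eta)$. So the smallest cost is $c_1$ if $u$ or $v$ has sign $s$, and $c_2$ otherwise. The two gadgets of an edge therefore cost $2c_1$ if its endpoints have different signs, and $c_1+c_2$ if not. Optimizing the signs gives
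\[
I_0=H_N-\frac{3Nc_1+(c_2-c_1)\uncut(\Gamma)}{W}.
\]
This is the stated formula with $J_N=H_N-3Nc_1/W$ and $\kappa=(c_2-c_1)/(6(1+\eta))$.

For the bounds, we have $\log(2N)\ge H_N\ge\log(W/(3+6\eta))\ge\log(2N)-\eta$. The subtracted term is nonnegative and at most $3Nc_2/W\le\psi(1,\eta)<0.006$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $e_R$ be the number of row gaps without a cut. Let $f_R$ be the number of surplus row cuts, that is, cuts beyond the first in their gap. Define $e_C$ and $f_C$ in the same way for the columns. Then
\[
|\cR|-2N=f_R-e_R,\qquad|\cC|-6N=f_C-e_C .
\]
Add one cut to every empty gap, and call the resulting partitions $\cR'$ and $\cC'$. When every gap has a cut, a row cell contains at most one heavy row and one light row, and a column cell contains at most one heavy column and two light columns. In particular, every cell then has weight at most $4$.

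We add the cuts of an axis in order from first to last. Each new cut divides a cell into two parts. The first part contains exactly one heavy line (row or column), together with at most one light row or two light columns. The second part contains the next heavy line.

\smallskip\noindent
{\bf Empty row gaps.} Hold $\cC'$ fixed and pass from $\cR$ to $\cR'$. In \eqref{eq:gain} we have $a,b\ge3$. The first part has at most nine nonzero entries, so at most nine terms of the sum are nonzero. A cell of $\cC'$ contains at most one entry of weight $1$, so $\min\{a_c,b_c\}\le2\eta$ and each term is at most $\zeta$. Each cut thus gains at least $6\log2-9\zeta\ge4$. Hence
\begin{equation}\label{eq:rows}
W I_T(\cR,\cC)\le WI_T(\cR,\cC')\le WI_T(\cR',\cC')-4e_R .
\end{equation}

\noindent
{\bf Empty column gaps.} Hold $\cR'$ fixed and pass from $\cC$ to $\cC'$. Let $z$ be the row cell that contains the entry of weight $1$ in the first part. Then $a\ge a_z\ge1$ and $b_z\le3$. The next heavy column has its entry in a different heavy row, and hence outside $z$. So $b\ge b_z+1$. At most two other row cells meet the first part, and each contributes at most $\psi(2\eta,4)\le\zeta$ to the sum in \eqref{eq:gain}. Each cut thus gains at least
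\[
\psi(a,b_z+1)-\psi(a,b_z)-2\zeta\ge\log(5/4)-2\zeta\ge1/5 .
\]
Hence
\begin{equation}\label{eq:cols}
WI_T(\cR,\cC)\le WI_T(\cR',\cC)\le WI_T(\cR',\cC')-e_C/5 .
\end{equation}

\noindent
{\bf Surplus cuts.} Starting from $(\cR',\cC')$, remove surplus cuts one at a time until the pair is canonical. Two consecutive cuts in one gap enclose only light lines, of total weight at most $6\eta$. Removing one of the two merges this cell with a neighbor of weight at most $4$. By \eqref{eq:gain}, the loss is at most $\psi(6\eta,4)\le\zeta$. Hence
\begin{equation}\label{eq:surplus}
WI_T(\cR',\cC')\le WI_0+\zeta(f_R+f_C).
\end{equation}

Average \eqref{eq:rows} and \eqref{eq:cols} with weights $7/8$ and $1/8$, and apply \eqref{eq:surplus}. This gives
\[
W\big(I_T(\cR,\cC)-I_0\big)\le\Big(\zeta f_R-\frac72e_R\Big)+\Big(\zeta f_C-\frac{e_C}{40}\Big)\le\lambda(f_R-e_R)+\zeta(f_C-e_C),
\]
where the last step uses $\zeta\le\lambda\le7/2$ and $\zeta\le1/40$.
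\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Both marginals of $T$ are uniform. A cell of the coarsened table that consists of $m$ entries has probability $m/(4N^2)$ under the product of the marginals. Under $T$ it has probability $(m+\Sigma)/(4N^2)$, where $\Sigma$ is the sum of $yy'a_{uv}$ over its entries and $|\Sigma|\le m$. Let
\[
\chi^2=\frac1{4N^2}\sum_{\text{cells}}\frac{\Sigma^2}{m}.
\]
Since $x^2/4\le(1+x)\log(1+x)-x\le x^2$ for $|x|\le1$, we have $\chi^2/4\le I_T(\cR,\cC)\le\chi^2$.

In each cell, the terms of $\Sigma$ with $u\notin S$ or $v\notin S'$ cancel in pairs. By the Cauchy--Schwarz inequality, $\Sigma^2/m$ is at most the sum of $a_{uv}^2$ over the remaining entries. Each pair $(u,v)$ has four entries, so $\chi^2\le A(S,S')/N^2$.

For the converse, give each of the rows and columns $(u,\pm1)$ with $u\in S$ its own cell. This takes at most $3|S|$ cuts on each axis. The resulting cells with a single entry already contribute $\sum_{u,v\in S}a_{uv}^2/N^2\ge A(S,S)/(2N^2)$ to $\chi^2$.
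\end{proof}

\end{document}
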